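# Proximal-like contraction methods for variational inequalities: a short proof of the progress bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The general contraction methods of He, Liao and Wang move along a convex combination of two directions taken from an effective quadruplet. Their main theorem bounds the progress of one iteration from below by a quantity that does not involve the unknown solution. In this paper, we prove that theorem, for every step length $\alpha\ge 0$ and every combination factor $t\in[0,1]$, by estimating a single squared distance from above and from below. The only tool is the first-order condition for a projection. The upper estimate also gives the contraction property of the extended method, and the lower estimate gives a sharpened comparison of the bounds for different directions. Convergence follows under the original assumptions: a continuous mapping $F$, a nonempty solution set, proximal parameters bounded away from zero, and asymptotic agreement of the second direction with the scaled mapping.

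**Keywords** Variational inequality · Contraction methods · Effective quadruplet · Projection

## 1 Introduction

Throughout, $\Omega\subset R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is continuous. We consider the problem

$$
VI(\Omega,F)\qquad u^*\in\Omega,\quad (x-u^*)^TF(u^*)\ge 0,\quad \forall x\in\Omega, \tag{1.1}
$$

whose solution set $\Omega^*$ is assumed to be nonempty. The Euclidean projection is written as

$$
P_\Omega(y)=\operatorname{argmin}\{\|x-y\|\mid x\in\Omega\}. \tag{1.2}
$$

He, Liao and Wang [8, 9] described many approximate proximal point algorithms for (1.1) by four conditions. Fix a symmetric positive definite matrix $G$ and a number $\kappa>0$, and put $\|x\|_G^2=x^TGx$. From the current point $u$, an algorithm produces a predictor $\tilde u$, two vectors $d_1,d_2$ and two numbers $\varphi,\psi$ (the latter is called $\phi$ in [9]). The quadruplet $(d_1,d_2,\varphi,\psi)$ is *effective* if

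$$
\tilde u=P_\Omega[\tilde u-(d_2-Gd_1)], \tag{1.3a}
$$

$$
(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^TGd_1,\quad\forall u^*\in\Omega^*, \tag{1.3b}
$$

$$
\varphi\ge\tfrac12\big(\|d_1\|_G^2+\psi\big), \tag{1.3c}
$$

$$
\psi\ge\kappa\|u-\tilde u\|^2. \tag{1.3d}
$$

We suppress the arguments of these quantities and attach an index $k$ when they belong to the $k$-th iteration. Conditions (1.3) are hypotheses, both in [9] and here. Monotonicity of $F$ serves to verify them for particular algorithms and is not otherwise needed.

For $G=I$, the *general contraction methods* of [9] take the new iterate

$$
u(\alpha,t)=P_\Omega\big[u-\alpha\big((1-t)d_1+td_2\big)\big],\qquad \alpha\ge0,\quad t\in[0,1]. \tag{1.4}
$$

The main result of [9] is its Theorem 3.1, a lower bound for $\|u-u^*\|^2-\|u(\alpha,t)-u^*\|^2$. The step length, the convergence and the preference for $d_2$ are all derived from this bound.

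The two endpoint directions were compared earlier by He, Yuan and Zhang [11] and by He, Wang and Yang [10]. Later treatments include Cai, Gu and He [3], the survey [7], and Dong, Jiang and Gibali [5], whose Lemma 3.3 handles $t=1$ for one particular quadruplet. The only proof known to us that covers all effective quadruplets and all $t\in[0,1]$ is the one in [9]. It imports from [8] one inequality for each direction, averages the two, inserts the result into a projection estimate and completes a square.

The proof given here needs no inequality for either direction separately. We regard (1.4) as a step to $\bar u=u-\alpha d_1$, followed by a projected step along a normal vector of $\Omega$, and we compute $\|\bar u-u^*\|^2$ in two ways. The two parts of the bound appear directly in these computations. The remainder is nonnegative because one explicit point lies in $\Omega$. The use of a normal vector at the predictor is not new in itself: it underlies the half-space of Censor, Gibali and Reich [4] and the conditional extragradient methods of [2].

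We use one standard property of projections (see, e.g., [1, Theorem 3.14]).

**Lemma 1.1** *If $w=P_\Omega(y)$, then*

$$
(y-w)^T(w-x)\ge0,\quad\forall x\in\Omega. \tag{1.5}
$$

*Proof* On $[0,1]$, the function $\lambda\mapsto\frac12\|y-w-\lambda(x-w)\|^2$ is smallest at $0$. Its derivative there is the left-hand side of (1.5). □

It is convenient to write the first two hypotheses in terms of

$$
p=d_2-Gd_1. \tag{1.6}
$$

By Lemma 1.1, condition (1.3a) gives

$$
\tilde u\in\Omega,\qquad p^T(x-\tilde u)\ge0,\quad\forall x\in\Omega. \tag{1.7a}
$$

After the substitution $d_2=Gd_1+p$, condition (1.3b) reads

$$
(u-u^*)^TGd_1\ge\varphi+p^T(u^*-\tilde u),\quad\forall u^*\in\Omega^*. \tag{1.7b}
$$

We prove all four theorems of [9] and keep their numbers. Section 2 treats the extended method. Section 3 contains the proof of the main theorem, which is independent of Sect. 2, and then the convergence and the comparison of directions. In Sect. 4 the argument is compared with earlier ones and tested on an example. Section 5 concludes the paper.

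## 2 The extended contraction method

For a fixed $\gamma\in(0,2)$, the extended method is

$$
u^{k+1}=u^k-\gamma\alpha_k^*d_1^k, \tag{2.1}
$$

where, in each iteration,

$$
\alpha^*=\varphi/\|d_1\|_G^2. \tag{2.2}
$$

If $d_1=0$, we set $\alpha^*=1$. Define

$$
q(\alpha)=2\alpha\varphi-\alpha^2\|d_1\|_G^2. \tag{2.3}
$$

By (1.3c) and (1.3d), we always have $\varphi\ge0$, $\alpha^*\ge\frac12$ and $\alpha^*\|d_1\|_G^2\le\varphi$. Hence

$$
q(\gamma\alpha^*)\ge\gamma(2-\gamma)\alpha^*\varphi\ge\frac{\gamma(2-\gamma)}2\,\varphi. \tag{2.4}
$$

**Theorem 2.1** *If the quadruplets are effective and $\gamma\in(0,2)$, then the iterates (2.1)–(2.2) satisfy*

$$
\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\frac{\gamma(2-\gamma)}2\,\varphi_k,\quad\forall u^*\in\Omega^*. \tag{2.5}
$$

*Proof* For $\alpha\ge0$, expanding the square and using (1.7b) gives

$$
\|u-\alpha d_1-u^*\|_G^2\le\|u-u^*\|_G^2-q(\alpha)-2\alpha p^T(u^*-\tilde u).
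$$

Here $p^T(u^*-\tilde u)\ge0$ by (1.7a). Take $\alpha=\gamma\alpha^*$ and apply (2.4). □

This proof discards the term $2\alpha p^T(u^*-\tilde u)$. The idea of the next section is to keep it.

## 3 The general contraction methods

Let $G=I$, and let $u(\alpha,t)$ be given by (1.4). Following [9], we put

$$
\theta(\alpha,t)=\|u-u^*\|^2-\|u(\alpha,t)-u^*\|^2, \tag{3.1}
$$

$$
q(\alpha)=2\alpha\varphi-\alpha^2\|d_1\|^2, \tag{3.2}
$$

$$
\varpi(\alpha,t)=\|u(\alpha,t)-(u-\alpha d_1)\|^2. \tag{3.3}
$$

Thus $\theta$ is the progress of the iteration, while $q$ and $\varpi$ can be evaluated without knowing $u^*$.

**Theorem 3.1** *Suppose that (1.3a) and (1.3b) hold with $G=I$. Then, for all $u^*\in\Omega^*$, $\alpha\ge0$ and $t\in[0,1]$,*

$$
\theta(\alpha,t)\ge q(\alpha)+\varpi(\alpha,t). \tag{3.4}
$$

*Proof* Put $\bar u=u-\alpha d_1$ and $w=u(\alpha,t)=P_\Omega(\bar u-\alpha tp)$. By (1.7b),

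$$
\begin{aligned}
\|\bar u-u^*\|^2&=\|u-u^*\|^2-2\alpha(u-u^*)^Td_1+\alpha^2\|d_1\|^2\\
&\le\|u-u^*\|^2-q(\alpha)-2\alpha p^T(u^*-\tilde u).
\end{aligned} \tag{3.5}
$$

By (1.5) with $y=\bar u-\alpha tp$,

$$
\begin{aligned}
\|\bar u-u^*\|^2&=\|w-u^*\|^2+\|\bar u-w\|^2+2(\bar u-w)^T(w-u^*)\\
&\ge\|w-u^*\|^2+\varpi(\alpha,t)+2\alpha t\,p^T(w-u^*).
\end{aligned} \tag{3.6}
$$

Comparing the two estimates, we obtain

$$
\theta(\alpha,t)-q(\alpha)-\varpi(\alpha,t)\ge2\alpha\,p^T\big[(1-t)u^*+tw-\tilde u\big]. \tag{3.7}
$$

Since $(1-t)u^*+tw\in\Omega$, the right-hand side is nonnegative by (1.7a). □

*Remark 3.1* A footnote in [9] mentions the iterate $P_{\Omega,S}[u-\alpha S^{-1}(d_1+tp)]$, where $S$ is symmetric positive definite and $P_{\Omega,S}$ is the projection in the $S$-norm. The same proof covers it. Take $\bar u=u-\alpha S^{-1}d_1$, measure all distances in the $S$-norm, and replace $\|d_1\|^2$ in (3.2) by $d_1^TS^{-1}d_1$.

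### 3.1 The step length and the convergence

With $\alpha_k^*$ from (2.2), a fixed $\gamma\in(0,2)$ and arbitrary $t_k\in[0,1]$, the general method is

$$
u^{k+1}=P_\Omega\big[u^k-\gamma\alpha_k^*\big((1-t_k)d_1^k+t_kd_2^k\big)\big]. \tag{3.8}
$$

Its convergence follows from the usual argument for Fejér monotone sequences (cf. [1, Chap. 5]). We give that argument in full, so that nothing is needed from [8].

**Theorem 3.2** *Let $F$ be continuous and $\Omega^*\ne\emptyset$. Let $\{u^k\}$ be generated by (3.8) from effective quadruplets with $G=I$. If there are numbers $\beta_k\ge\beta_L>0$ such that*

$$
d_2^k-\beta_kF(\tilde u^k)\to0, \tag{3.9}
$$

*then $\{u^k\}$ converges to a solution of $VI(\Omega,F)$.*

*Proof* Theorem 3.1 and (2.4) give

$$
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac{\gamma(2-\gamma)}2\,\varphi_k,\quad\forall u^*\in\Omega^*. \tag{3.10}
$$

Hence $\{u^k\}$ is bounded and $\varphi_k\to0$. By (1.3c) and (1.3d), $d_1^k\to0$ and $u^k-\tilde u^k\to0$. Together with (3.9) and $\beta_k\ge\beta_L$, this yields $p^k/\beta_k-F(\tilde u^k)\to0$.

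Choose a subsequence along which $u^k\to u^\infty$. Along it, $\tilde u^k\to u^\infty$, so that $u^\infty\in\Omega$ and $p^k/\beta_k\to F(u^\infty)$. Dividing the inequality in (1.7a) by $\beta_k$ and passing to the limit shows that $u^\infty\in\Omega^*$. By (3.10), $\|u^k-u^\infty\|$ is nonincreasing. It tends to zero along a subsequence, and therefore $u^k\to u^\infty$. □

With (2.5) in place of (3.10) and distances in the $G$-norm, the same argument proves convergence of the extended method for any $G$, under the remaining hypotheses of Theorem 3.2.

### 3.2 Comparing the directions

The bound (3.4) depends on $t$ only through $\varpi(\alpha,t)$. In [9], the monotonicity of this term is deduced from a further projection lemma, for which the reader is referred to [12]. We obtain it from (3.6) by the exchange argument familiar from penalty methods [6].

**Theorem 3.3** *For $\alpha\ge0$ and $0\le s<t\le1$,*

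$$
\varpi(\alpha,t)-\varpi(\alpha,s)\ge\frac{t+s}{t-s}\,\|u(\alpha,t)-u(\alpha,s)\|^2. \tag{3.11}
$$

*In particular, $\varpi(\alpha,\cdot)$ is nondecreasing on $[0,1]$, and*

$$
\varpi(\alpha,t)-\varpi(\alpha,0)\ge\|u(\alpha,t)-u(\alpha,0)\|^2 .
$$

*Proof* Put $e=u(\alpha,t)-u(\alpha,s)$. The only property of $u^*$ used in (3.6) is $u^*\in\Omega$, so we may replace it by $u(\alpha,s)$. Doing so, and then interchanging $s$ and $t$, we get

$$
\begin{aligned}
\varpi(\alpha,s)&\ge\|e\|^2+\varpi(\alpha,t)+2\alpha t\,p^Te,\\
\varpi(\alpha,t)&\ge\|e\|^2+\varpi(\alpha,s)-2\alpha s\,p^Te.
\end{aligned}
$$

Multiply the first inequality by $s$ and the second by $t$, and add. The terms in $p^Te$ cancel, and division by $t-s$ gives (3.11). □

The two particular assertions make up Theorem 3.3 of [9].

## 4 Comparison with earlier proofs and an example

### 4.1 The steps that are saved

With $w=u(\alpha,t)$, the two inequalities that [9] takes from [8] are

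$$
(w-u^*)^Td_i\ge\varphi+(w-u)^Td_1,\qquad i=1,2. \tag{4.1}
$$

In our notation, the first is the sum of (1.7b) and (1.7a) at $x=u^*$. The second is the sum of (1.7b) and (1.7a) at $x=w$. Table 1 compares the two proofs when both are traced back to the hypotheses.

**Table 1** The two proofs of Theorem 3.1

| | Proof in [9] | Proof in Sect. 3 |
|---|---|---|
| Auxiliary inequalities (4.1) | 2 | 0 |
| Applications of (1.3a) | 2 | 1 |
| Applications of (1.3b) | 2 | 1 |
| Projection inequalities for $w$ | 1 | 1 |
| Averaging of two inequalities | yes | no |
| Completion of a square | yes | no |

The two proofs start from the same facts. The saving comes from measuring the distance from $\bar u$ and from testing (1.7a) at the single point $(1-t)u^*+tw$.

The proof of [5, Lemma 3.3] for $t=1$ also uses just three inequalities, but it splits a cross term and completes a square, and it does not treat $t<1$. There the new iterate is projected onto the set

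$$
T=\{x\mid p^T(x-\tilde u)\ge0\}\supset\Omega
$$

of [4]. Our proof applies unchanged with $P_T$ in place of $P_\Omega$ in (1.4), because $u^*$, $w$ and their convex combinations all lie in $T$.

### 4.2 An example with equality

Take $\Omega=[0,\infty)$ and $F(x)=x-a$ with $a\in\{0,1\}$, so that $u^*=a$. The data

$$
u=4,\quad\tilde u=0,\quad d_1=1,\quad d_2=2,\quad\varphi=4-2a,\quad\psi=3
$$

satisfy (1.3) with $G=1$ and $\kappa=3/16$. Here $p=1$, and (1.7b) is an equality.

Allow $t$ to be any real number, and let $\alpha>0$ satisfy $\alpha(1+t)\le4$. Then $w=4-\alpha(1+t)$ and $\bar u-w=\alpha t$. Both (3.5) and (3.6) are equalities, and hence

$$
\theta(\alpha,t)-q(\alpha)-\varpi(\alpha,t)=2\alpha\,[(1-t)a+tw]. \tag{4.2}
$$

We draw three conclusions.

- For $a=0$, $t\in[0,1]$ and $\alpha=4/(1+t)$, equality holds in (3.4).
- The range of $t$ in Theorem 3.1 cannot be enlarged. The right-hand side of (4.2) is negative for $t>1$, $a=1$, $\alpha=4/(1+t)$, and also for $t<0$, $a=0$, $\alpha=1$.
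- For $0<\alpha\le2$ and $0\le s<t\le1$, we have $\varpi(\alpha,t)=\alpha^2t^2$, $\varpi(\alpha,s)=\alpha^2s^2$ and $|u(\alpha,t)-u(\alpha,s)|=\alpha(t-s)$. Thus the factor $(t+s)/(t-s)$ in (3.11) is best possible.

## 5 Concluding remarks

The progress bound of He, Liao and Wang follows from two expansions of $\|u-\alpha d_1-u^*\|^2$ and the convexity of $\Omega$, with each of the hypotheses (1.3a) and (1.3b) used once. The same two expansions give the contraction property of the extended method and the comparison of the bounds for different directions. Together with the standard Fejér argument, they prove all four theorems of [9] without any result from [8].

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
2. Bello Cruz, J.Y., Díaz Millán, R., Phan, H.M.: Conditional extragradient algorithms for solving variational inequalities. arXiv:1411.4338
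3. Cai, X.J., Gu, G.Y., He, B.S.: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **57**, 339–363 (2014)
4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148**, 318–335 (2011)
5. Dong, Q.-L., Jiang, D., Gibali, A.: A modified subgradient extragradient method for solving the variational inequality problem. arXiv:1801.00561
6. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
7. He, B.S.: A uniform framework of contraction methods for convex optimization and monotone variational inequality (in Chinese). *Sci. Sin. Math.* **48**, 255–272 (2018)
8. He, B.S., Liao, L.-Z., Wang, X.: Proximal-like contraction methods for monotone variational inequalities in a unified framework I: effective quadruplet and primary methods. *Comput. Optim. Appl.* **51**, 649–679 (2012)
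9. He, B.S., Liao, L.-Z., Wang, X.: Proximal-like contraction methods for monotone variational inequalities in a unified framework II: general methods and numerical experiments. *Comput. Optim. Appl.* **51**, 681–708 (2012)
10. He, B.S., Wang, X., Yang, J.F.: A comparison of different contraction methods for monotone variational inequalities. *J. Comput. Math.* **27**, 459–473 (2009)
11. He, B.S., Yuan, X.M., Zhang, J.J.Z.: Comparison of two kinds of prediction-correction methods for monotone variational inequalities. *Comput. Optim. Appl.* **27**, 247–267 (2004)
12. Zhu, T., Yu, Z.G.: A simple proof for some important properties of the projection mapping. *Math. Inequal. Appl.* **7**, 453–456 (2004)
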